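# On the size of teaching sets of random two-dimensional $k$-threshold functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\{0,1\}$-valued function on the grid $\{0,\dots,n-1\}^2$ is $k$-threshold if its $1$-valued points are cut out by $k$ linear inequalities. A set of points is teaching for such a function if its values there distinguish it from all other $k$-threshold functions. Zamaraeva proved that certain $2$-threshold functions have a teaching set of at most $9$ points, and asked what proportion of all $2$-threshold functions have one. We answer this question and its analogue for every fixed $k\ge2$. As $n\to\infty$, the proportion of functions that need at least $m$ points is $\Theta(1)$ for $m\le 4k+1$, is $\Theta(n^{-2})$ for $m=4k+2$, and is $\Theta(n^{-4}\log n)$ for every fixed $m\ge4k+3$. We also find the limit distribution of the minimum size of a teaching set. In particular, the proportion of $2$-threshold functions that need exactly $9$ points tends to $(\pi^2/3-13/4)^2$.

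## 1. Introduction

Let $E_n^2=\{0,\dots,n-1\}^2$. We call its elements *grid points*, and the elements of $\mathbb Z^2$ *lattice points*. For $f:E_n^2\to\{0,1\}$, a grid point is *true* if $f$ equals $1$ there and *false* otherwise. Let $M_1(f)$ be the set of true points and let $P(f)=\mathrm{Conv}(M_1(f))$. The function is *$k$-threshold* if $M_1(f)$ is the intersection of the grid with $k$ half-planes. We write $\mathfrak T_k=\mathfrak T(2,n,k)$ for the class of these functions.

A set $T$ is *teaching* for $f\in\mathfrak T_k$ if no other function of $\mathfrak T_k$ agrees with $f$ on $T$. The least size $\sigma(f)$ of such a set is a lower bound on the number of membership queries needed to identify $f$. A point is *essential* if changing the value of $f$ at this point alone gives a function of $\mathfrak T_k$. Every teaching set contains the set $S(f)$ of essential points.

For $k=1$, the set $S(f)$ is teaching and has $3$ or $4$ points. Alekseyev, Basova and Zolotykh [1] proved that each size occurs with limiting probability $1/2$. For $k\ge2$, Zamaraeva [8] showed that $\sigma(f)$ can equal $n^2$. For $k=2$ she showed that $S(f)$ need not be teaching, and that a function can have $\Omega(n^2)$ inclusion-minimal teaching sets. She also proved that $\sigma(f)\le9$ if $f\in\mathfrak T_2$ has a true point on the boundary of the grid and a unique defining pair of threshold functions. In [8, Section 4] she asked for the proportion of functions in $\mathfrak T_2$ with $\sigma(f)\le9$.

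Further upper bounds for $k=2$, depending on properties of the function, appear in [9]. Zamaraeva and Žunić [10, 11] encoded $2$-threshold functions by pairs of primitive segments and proved $|\mathfrak T_2|\sim\frac{25}{12\pi^4}n^8$. To our knowledge, the question about the proportion has remained open.

In this paper we determine how far the bound $9$ extends. For fixed $k\ge2$ and $m$, and $f$ uniformly distributed in $\mathfrak T_k$, we prove (Theorem 13) that

$$
\Pr(\sigma(f)\ge m)=\begin{cases}\Theta(1),&m\le4k+1,\\ \Theta(n^{-2}),&m=4k+2,\\ \Theta(n^{-4}\log n),&m\ge4k+3.\end{cases}
$$

For $k=2$, the bound $8$ therefore fails for $\Theta(n^8)$ functions, the bound $9$ for $\Theta(n^6)$, and the bound $10$ for $\Theta(n^4\log n)$. No larger constant reduces the order of the number of exceptions.

We also find the limit law of $\sigma(f)$ and the asymptotics of $|\mathfrak T_k|$ for every fixed $k\ge2$ (Theorem 10). For $k=2$, the values $6,7,8,9$ have limiting probabilities approximately $0.1875$, $0.5426$, $0.2683$, $0.0016$. The set $S(f)$ fails to be teaching with limiting probability $(\pi^2/3-3)^2\approx0.084$.

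Several tools come from earlier work. Treating polygonal separation as a problem about circular arcs goes back to Edelsbrunner and Preparata [4]. The set $D(f)$ below is taken from [8]; its analogue in integer programming is the set of guards or observers [7, 2]. The encoding by primitive segments extends [5, 10], and pairs of points whose difference has greatest common divisor $1$ or $2$ were counted in [1].

Section 2 describes the arcs of false points. Subsections 3.1 and 3.2 give the upper bounds, Subsection 3.3 the limit law, and Subsection 3.4 the constructions that match the upper bounds.

Implied constants may depend on $k$ and $m$. A lattice vector is *primitive* if its coordinates are coprime. The *lattice distance* from a lattice line is the distance divided by the spacing between the lattice lines parallel to it. We use Pick's formula and the following known facts.

* There are $O(n^4)$ threshold functions [5], so $|\mathfrak T_j|=O(n^{4j})$.
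* Primitive vectors have density $6/\pi^2$ in dilates of a Jordan measurable set.
* The integer hull of a polygon given by $O(1)$ inequalities with integer coefficients of absolute value $n^{O(1)}$ has $O(\log n)$ vertices [3]. Every threshold function has such an inequality, so $P(f)$ has $O(\log n)$ vertices for $f\in\mathfrak T_k$.
* If $P(f)$ has positive area, then $\sigma(f)=O(n)$ [8, Theorems 8 and 13].

## 2. The arcs of false points

Let $f\in\mathfrak T_k$ and suppose that $P=P(f)$ has positive area. Put $u_\theta=(\cos\theta,\sin\theta)$, and let $H(\theta)$ be the smallest closed half-plane with outer normal $u_\theta$ that contains $P$. For a false point $z$, the set
$$I(z)=\{\theta:z\notin H(\theta)\}=(\lambda(z),\rho(z))$$
is an open arc of length less than $\pi$. It contains the normal of at least one edge of $P$; we say that $z$ *sees* such edges. The boundary lines of $H(\lambda(z))$ and $H(\rho(z))$ pass through $z$. Let $t^-(z)$ and $t^+(z)$ be the points of $P$ nearest to $z$ on these two lines.

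A false point $y$ *dominates* $z$ if $z\in\mathrm{Conv}(P\cup\{y\})$. This polygon is the intersection of the $H(\theta)$ with $\theta\notin I(y)$, so the condition is equivalent to $I(z)\subseteq I(y)$. Let $D=D(f)$ be the set of false points that dominate no other false point. Every false point dominates a point of $D$, which gives the first property below. The second follows from Pick's formula, as in [8, Proposition 10].

**(D1)** A convex set that contains $P$ and misses $D$ meets the grid exactly in $M_1(f)$.

**(D2)** A point of $D$ is at lattice distance $1$ from the line of every edge that it sees.

No arc of a point of $D$ contains another. Their left and right ends therefore induce the same cyclic order on $D$, and we use interval notation for this order. For $a,b\in D$ write $a\to b$ if $\lambda(a)<\lambda(b)<\rho(a)<\rho(b)$ for suitable lifts of the arcs to $\mathbb R$. Let $L(a,b)$ denote the open half-plane to the left of the directed line $ab$.

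**Lemma 1.** *Let $a\to b$.*

1. *The outer normal $\nu(a,b)$ of $L(a,b)$ lies in $I(a)\cap I(b)$. No other direction in $I(a)\cap I(b)$ is an edge normal of $P$.*
2. *If $b\to c$, then $\nu(a,b)\le\nu(b,c)$ in $I(b)$.*
3. *If $w\in[a,b]$ and $\theta\in I(a)\cap I(b)$, then $u_\theta\cdot w\ge\min(u_\theta\cdot a,u_\theta\cdot b)$. In particular, $L(a,b)$ contains $P$ and misses $[a,b]$.*
4. *If $a,b$ are consecutive in $D$, then $b-a$ is primitive, and $t^+(a)$ and $t^-(b)$ are at lattice distance $1$ from the line $ab$.*

**Proof.** (1) The function $u_\theta\cdot(b-a)$ is negative at $\lambda(b)$ and positive at $\rho(a)$. It changes sign at $\nu(a,b)$ and has no other zero in either arc. By (D2), it vanishes at every edge normal in $I(a)\cap I(b)$.

(2) Take an edge normal $\mu\in I(b)$. By (D2), the point $b$ maximizes $u_\mu$ on $D$. Hence $\nu(a,b)\le\mu\le\nu(b,c)$.

(3) If $w\ne a,b$, then $a\to w\to b$ and $\theta\in I(w)$. By (2), either $\theta\ge\nu(a,w)$ or $\theta\le\nu(w,b)$. This gives the inequality. For the last assertion take $\theta=\nu(a,b)$.

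(4) A false point $y$ of $\mathrm{Conv}(P\cup\{a,b\})$ has $I(y)\subseteq I(a)\cup I(b)$, so it dominates $a$ or $b$. Both are vertices of this polygon, hence $y\in\{a,b\}$. Each of the triangles $ab\,t^+(a)$ and $ab\,t^-(b)$ meets $P$ only in its third vertex. Thus their only lattice points are their vertices, and Pick's formula applies. ∎

## 3. Teaching sets of functions in $\mathfrak T(2,n,k)$

Fix $k\ge2$. Call $f\in\mathfrak T_k$ *nondegenerate* if $f\notin\mathfrak T_{k-1}$ and $P(f)$ has positive area. All but $O(n^{4k-4})$ functions are nondegenerate. For these, (D1) shows that $k$ is the least number of directions meeting all arcs $I(z)$, $z\in D$. A direction that belongs to none of these arcs is a *gap*.

### 3.1. Functions with a gap

Let $f$ be nondegenerate with a gap $\gamma$. The arcs of points of $D$ become intervals in $(\gamma,\gamma+2\pi)$, and $D$ becomes linearly ordered.

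Let $a_1$ be the first point of $D$, and let $a_{i+1}$ be the first point with $\lambda(a_{i+1})\ge\rho(a_i)$. The arcs $I(a_i)$ are disjoint. Put $G_i^+=H(\theta)$ with $\theta$ slightly smaller than $\rho(a_i)$. This half-plane misses $[a_i,a_{i+1})$, or all remaining points of $D$ if $a_i$ is the last term. Hence the sequence has exactly $k$ terms.

The same procedure from the other end gives $b_k>\dots>b_1$. It also gives half-planes $G_i^-$, with normals slightly larger than $\lambda(b_i)$, that miss $(b_{i-1},b_i]$.

By induction $a_i\le b_i$. Also $b_i<a_{i+1}$, since otherwise $a_1,\dots,a_i,b_i,\dots,b_k$ would have $k+1$ disjoint arcs. Thus
$$J_i=I(a_i)\cap I(b_i)=(\lambda(b_i),\rho(a_i))\neq\emptyset.$$
Let $T_i$ consist of $a_i$, $b_i$ and the vertices of $P$ that maximize $u_\theta$ for some $\theta\in J_i$. A point $z\in D$ with $b_i<z<a_{i+1}$ is *shared at corner $i$*. It satisfies $a_i\to z\to b_{i+1}$. Let $s$ be the total number of shared points.

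**Lemma 2.** $\sigma(f)\le1+s+\sum_i|T_i|$.

**Proof.** Let $T$ consist of the sets $T_i$, the shared points, and a vertex of $P$ maximizing $u_\gamma$. Let $P'$ be the convex hull of the true points of $T$, and define arcs $I'(z)\supseteq I(z)$ using $P'$ in place of $P$. The support functions of $P$ and $P'$ agree at $\gamma$ and on the closure of each $J_i$. Consequently
$$I'(a_i)\subseteq(\rho(a_{i-1}),\rho(a_i)),\qquad I'(b_i)\subseteq(\lambda(b_i),\lambda(b_{i+1})),$$
where $\rho(a_0)=\gamma$ and $\lambda(b_{k+1})=\gamma+2\pi$.

Suppose that $g\in\mathfrak T_k$ agrees with $f$ on $T$. The normals of its $k$ half-planes meet both of these families of $k$ disjoint intervals. So the $i$-th normal in increasing order lies in $I'(a_i)\cap I'(b_i)\subseteq J_i$, and the corresponding half-plane misses $a_i$ and $b_i$. It contains $P$, because the support functions agree on $J_i$. By Lemma 1(3), it misses $[a_i,b_i]$. All other points of $D$ belong to $T$. Hence $g=f$ by (D1). ∎

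**Example 3.** Let $n=4$, $k=2$ and $M_1(f)=\{1,2\}\times\{2,3\}$. Then $\pi/2$ is a gap, $s=0$, $T_1=\{(0,3),(1,1),(1,2)\}$ and $T_2=\{(2,1),(3,3),(2,2)\}$. Adding $(1,3)$ or $(2,3)$ gives the two teaching sets of [8, Example 5].

Call $f$ *clipped* if it is obtained from some $f'\in\mathfrak T_{k-1}$ by making one vertex of $P(f')$ false. There are $O(n^{4k-4}\log n)$ clipped functions.

**Lemma 4.** *If $f$ is not clipped, then $|T_i|\le4$. Suppose in addition that $|T_i|=4$, and that the points $z,z'\in D$ immediately before and after $[a_i,b_i]$ are shared. Then one of the following holds:*

*(a) $a_i\ne b_i$, and $z,z'$ are within lattice distance $1$ of the line $a_ib_i$;*

*(b) $a_i=b_i$, and $z,z'$ are at lattice distance $1$ from a line through $a_i$ and a vertex of $P$.*

**Proof.** First let $a=a_i\ne b=b_i$. By Lemma 1(1), the interval $J_i$ contains at most one edge normal, so $|T_i|\le4$.

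By Lemma 1(2), the point $z$ lies on the line $ab$ or in $L(a,b)$. In the latter case consider the triangle with vertices $z,a,a+v$, where $v$ is the primitive vector in the direction of $b-a$. It misses $P$, since the arcs of $z,a,b$ have a common direction. Any lattice point $y$ in it other than $a$ and $a+v$ is false, lies in $L(a,b)$, and dominates a point of $[z,b]$. By Lemma 1(3), that point is $z$. Since $z$ is a vertex of $\mathrm{Conv}(P\cup\{z,a,b\})$, we get $y=z$. By Pick's formula, $z$ is at lattice distance $1$ from $ab$. The argument for $z'$ is symmetric.

Now let $a_i=b_i=w$. Let $R$ be the set of grid points in
$$G_1^+\cap\dots\cap G_{i-1}^+\cap G_{i+1}^-\cap\dots\cap G_k^-.$$
It misses $D\setminus\{w\}$, so all its false points dominate $w$. Since $f$ is neither $(k-1)$-threshold nor clipped, $R$ contains $w$ and another false point $y$.

Suppose that $w$ sees both edges at a vertex $t$, and choose one of them. By (D2), there are lattice coordinates $(X,Y)$ in which $t=(0,0)$, $w=(0,1)$, and $(1,0)$ is the next lattice point on this edge. Then $P\subseteq\{Y\le0\}$, and every point other than $w$ that dominates $w$ has $Y\ge2$. In particular, $(1,1)\notin R$.

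If $y$ had $X\ge1$, the triangle with vertices $w,(1,0),y$ would contain $(1,1)$, which is impossible. The same argument applies to the other edge at $t$, which lies on the opposite side of the line $tw$. Hence $y$ lies on this line. So $t$ is the first point of $P$ on the ray from $y$ through $w$, and there is at most one such vertex. Thus $w$ sees at most two edges, and $|T_i|\le4$.

If $|T_i|=4$, then $t$ exists. Use the edge following $t$ counterclockwise, and let $\nu$ be its normal. Since $(0,2)\in R$ and $(1,1)\notin R$, this edge ends at $(1,0)$. Therefore $H(\rho(w))=\{X+Y\le1\}$. Write $z'=(j,l)$. We have $j+l\ge2$ because $w\to z'$, and $l\le1$ by (D2).

Suppose that $z'\ne c=(1,1)$. Then $c$ lies in the triangle with vertices $(0,2),(1,0),z'$, so it is a false grid point. Its arc contains $\nu$ and $\rho(w)$ but not $\lambda(w)$, and $c$ does not dominate $w$. Hence $c$ dominates a point of $D$ after $w$, which gives $\rho(z')\le\rho(c)$. On the other hand,
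$$z'-c=(1-l)(1,-1)+(j+l-2)(1,0),$$
so $u_\theta\cdot z'>u_\theta\cdot c$ for $\rho(w)<\theta<\nu+\pi$. This range contains $\rho(c)$, giving $\rho(z')>\rho(c)$, a contradiction. Thus $z'=(1,1)$, which is at lattice distance $1$ from $tw$. The argument for $z$ is symmetric. ∎

**Proposition 5.** *Among the nondegenerate functions with a gap, $O(n^{4k-2})$ satisfy $\sigma(f)\ge4k+2$, and $O(n^{4k-4}\log n)$ satisfy $\sigma(f)\ge4k+3$.*

**Proof.** We may discard the clipped functions, so $\sigma(f)\le4k+1+s$. By (D1), the function is determined by any $k$ half-planes containing $P$ whose intersection misses $D$. We specify a few of them economically. For the others we use $G_j^+$ before the first specified half-plane and $G_j^-$ after it, with $O(n^4)$ choices each on the grid.

If $\sigma(f)\ge4k+2$, some point $z$ is shared at a corner $i$. The half-planes $L(a_i,z)$ and $L(z,b_{i+1})$ are determined by three points. This gives $O(n^6n^{4(k-2)})$ functions.

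For the second bound, note that a grid point, a lattice line through it with primitive direction $v$ of length at most $2n$, and two grid points within lattice distance $1$ of that line can be chosen in
$$O\Big(n^2\sum_{0<|v|\le2n}(n/|v|)^2\Big)=O(n^4\log n)\tag{1}$$
ways. Let $\sigma(f)\ge4k+3$. There are three cases.

*Some corner $i$ has two shared points.* Take two consecutive ones, $z\to z'$. Then $H(\lambda(z'))$ misses $[a_i,z]$ and $H(\rho(z))$ misses $[z',b_{i+1}]$. These half-planes are determined by $z,z',t^+(z),t^-(z')$. By Lemma 1(4) and (1), there are $O(n^4\log n\cdot n^{4(k-2)})$ such functions.

*Corners $i$ and $j\ge i+2$ have shared points $z,z'$, and the corners between them have none.* The four half-planes $L(a_i,z)$, $L(z,b_{i+1})$, $L(a_j,z')$, $L(z',b_{j+1})$ are determined by six points. This gives $O(n^{12}n^{4(k-4)})$ functions.

*The shared points occupy $s$ consecutive corners, one at each.* If the $s-1$ sets $T_i$ between these corners all had at most three points, Lemma 2 would give $\sigma(f)\le4k+2$. So (a) or (b) of Lemma 4 holds for some $i$. Use $L(a_{i-1},z)$ and $L(z',b_{i+1})$, together with $L(a_i,b_i)$ in case (a) or $L(z,a_i)$ in case (b). By (1), there are $O(n^4\log n)$ choices for $z$, $z'$ and the third half-plane. The total is $O(n^4\log n\cdot n^4\cdot n^{4(k-3)})$. ∎

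### 3.2. Functions without a gap

A primitive vector $e$ with $|e|>1$ has two Farey *parents*: the lattice vectors $w$ with $|\det(e,w)|=1$ and $0<w\cdot e<e\cdot e$. Their sum is $e$, and they lie in the same closed quadrant as $e$.

We say that $e$ is *tied* to a nonzero lattice vector $d$ if $|e|\le1$, or if $e$ is primitive and $d$ is a nonnegative combination of $e$ and one of its parents. If $e$ is tied to $d$ and $d+e\neq 0$, then $e$ is also tied to $d+e$.

**Lemma 6.** *The vectors tied to a fixed $d$ lie on the boundaries of $O(1)$ convex sets. In particular, $O(n)$ of them have length at most $2n$. There are $O(n^2\log^2n)$ pairs $(e,d)$ with $e$ tied to $d$ and $|e|,|d|\le2n$.*

**Proof.** We may ignore the vectors with $|e|\le1$. Let $d=\alpha e+\beta w$, where $w$ is a parent of $e$ and $\alpha,\beta\ge0$ are integers. If $\beta=0$, then $d$ determines $e$. Otherwise let $Z$ be the set of lattice points in the closed quadrant of $e$ that lie strictly on the same side of $\mathbb Rd$ as $e$. They also lie strictly on the same side of $\mathbb Rw$ as $e$. As $e$ is at lattice distance $1$ from $\mathbb Rw$, it lies on the boundary of $\mathrm{Conv}(Z)$. There are at most eight possible sets $Z$.

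For given $e,w$ there are $O(n^2/(|e||w|))$ choices of $d$. For given $w$, the vectors $e$ lie on two lines with spacing $|w|$ along each, and $|e|\ge|w|$. Hence the number of pairs is $O(n^2\log n\sum_w|w|^{-2})=O(n^2\log^2n)$. ∎

**Proposition 7.** *There are $O(n^{4k-4}\log n)$ nondegenerate functions without a gap.*

**Proof.** Consecutive points $a,b$ of $D$ now always satisfy $a\to b$. Take $k$ directions meeting all arcs, and assign each $z\in D$ to the first of them after $\lambda(z)$. This splits $D$ into $k$ nonempty cyclic intervals $[a_i,b_i]$. If an interval has only one point, redefine $b_i=a_{i+1}$, with indices taken modulo $k$.

Now $a_i\to b_i$ for all $i$, and the half-planes $L(a_i,b_i)$ define $f$. By Lemma 1, the polygon $Q=a_1b_1\dots a_kb_k$ turns left through a total angle $2\pi$. It is therefore convex, and it contains $P$ in its interior.

A point strictly beyond one edge of a convex polygon and strictly inside the two adjacent edges is strictly inside all the other edges. Since no true point lies outside $Q$, we obtain the following.

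**(∗)** If $b_i\ne a_{i+1}$, no grid point strictly to the right of $b_ia_{i+1}$ lies in $L(a_i,b_i)\cap L(a_{i+1},b_{i+1})$.

Put $d_i=b_i-a_i$ and $e_i=a_{i+1}-b_i$. Each $e_i$ is zero or primitive. We claim that it is tied to $d_i$ or to $d_{i+1}$. If $|e_i|>1$, let $w$ be its parent pointing to the right. The point $b_i+w$ lies in the axis-parallel rectangle spanned by $b_i$ and $a_{i+1}$, so it is a grid point. By (∗), it lies outside one of the two half-planes. If it lies outside the first, then $d_i$ is in the cone of $e_i$ and $w$. If it lies outside the second, then $d_{i+1}$ is in the cone of $e_i$ and $e_i-w$. This proves the claim.

*Let $k\ge3$.* Assign each $e_i$ to a neighbouring $d_j$ to which it is tied. By Lemma 6, a vector $d_j$ together with its assigned vectors has $O(n^2\log^2n)$ choices if it has at most one, and $O(n^3\log^2n)$ choices if it has two.

If some $d_j$ has none, it is determined by the fact that $Q$ closes up. Including the choice of $a_1$, this gives $n^{2k+\lfloor k/2\rfloor}(\log n)^{O(1)}$ polygons. Otherwise each $d_j$ has exactly one. The sum of the last $d_j$ and its assigned vector is then determined, and that vector is tied to the sum. This gives $n^{2k+1}(\log n)^{O(1)}$ polygons. Both bounds are $O(n^{4k-4})$.

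*Let $k=2$.* One of the turns from $d_1$ to $d_2$ and from $d_2$ to $d_1$ is at least $\pi$. The corresponding $e_i$ is nonzero. Call its ends $A,B$, and call the adjacent edges $AC,BC'$, where $C$ is at least as far from the line $AB$ as $C'$. Possibly $C=C'$. Choose lattice coordinates $(X,Y)$ with
$$A=(0,0),\qquad B=(1,0),\qquad C=(\alpha,h),\qquad 0\le\alpha<h,$$
and put $\beta=h-\alpha$. The edges $AC$ and $BC'$ do not diverge as they leave $AB$. So $Q$ lies in the parallelogram $\Pi$ with vertices $A,B,C+(1,0),C$. Since $Q$ has an interior lattice point, $\alpha\ge1$. The point $y=(0,-1)$ lies strictly between the lines $AC$ and $BC'$. By (∗), it is outside the grid.

Fix $\alpha,\beta$ and count the positions of $A,B,C$. The original coordinates $\xi,\eta$ are integer affine functions of $(X,Y)$ whose linear parts form a unimodular matrix. By the symmetry of the square we may assume $\xi(y)<0$. Put $i=\xi(A)-\xi(y)$ and $j=\xi(B)-\xi(y)$. Then
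$$W:=\xi(C)-\xi(A)=i\beta+j\alpha<n,\qquad 1\le-\xi(y)\le\min(i,j)\le W/h.$$
There are at most $n^2/(\alpha\beta)$ pairs $(i,j)$, and for each pair at most $W/h$ functions $\xi$. The linear part of $\eta$ is determined up to sign and a multiple of that of $\xi$. Since $|\eta(C)-\eta(A)|<n$, it has $O(n/W)$ choices, and $\eta(A)$ has $n$ choices. Hence there are $O(n^4/(\alpha\beta h))$ positions.

The vector $C'-C$ is tied to $C-A$ or to $B-C'$, and in the latter case also to $B-C$. By Lemma 6, the point $C'\in\Pi$ lies on one of $O(1)$ convex curves determined by $A,B,C$. Put $\mu=\min(\alpha,\beta)$. The lattice points of $\Pi$ lie on $\mu+2$ parallel lines, with at most $h/\mu+1$ points on each: use the lines $X=\mathrm{const}$ if $\mu=\alpha$, and $X-Y=\mathrm{const}$ otherwise. A convex curve meets all but two of these lines in at most two points. So $C'$ has $O(\mu+h/\mu)$ choices.

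Writing $M=\max(\alpha,\beta)$, the number of functions is
$$O\Big(n^4\sum_{1\le\mu\le M\le n}\Big(\frac1{M^2}+\frac1{\mu^2M}\Big)\Big)=O(n^4\log n).\qquad ∎$$

### 3.3. Teaching sets of almost all functions

Let $\ell$ be a directed lattice line with primitive direction $v$, $|v|>1$, and let $\ell'$ be the nearest parallel lattice line on its left. The *marks* on $\ell$ are the orthogonal projections of the lattice points of $\ell\cup\ell'$. Marks coming from the two lines alternate. The steps between the corresponding lattice points are the two parents of $v$.

A *system* $(\ell_1,\dots,\ell_k)$ of such lines defines the function $f$ that is true strictly to the left of all $\ell_i$. Let $K$ be the part of the square $[0,n-1]^2$ weakly to the left of all $\ell_i$. The system is *$\varepsilon$-generic* if the following conditions hold.

(i) Consecutive marks on each $\ell_i$ are at least $\varepsilon n$ apart.

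(ii) Every mark of $\ell_i$ in $[-2n,3n]^2$ is at distance at least $\varepsilon n$ from the other lines $\ell_j$ and from the four lines bounding the square.

(iii) Each $\ell_i$ has at least three marks in $K$, and the sides $K\cap\ell_i$ come in counterclockwise order.

We fix $\varepsilon$ and take $n$ large. The lattice points of $\ell_i$ and of $\ell_i'$ whose marks lie in $K$ form the *false row* and the *true row* of side $i$. By (ii), they are exactly the grid points of these two lines that satisfy the other $k-1$ inequalities. Their numbers $x_i$ and $y_i$ satisfy $|x_i-y_i|\le1$ and $x_i+y_i\ge3$. Let $T$ consist of the first and last points of all $2k$ rows.

**Lemma 8.** *For an $\varepsilon$-generic system and large $n$, we have $S(f)=T$. If $x_i\le y_i$ for some $i$, then $T$ is teaching. Otherwise $T$ is not teaching, but $T\cup\{p\}$ is teaching for $\Omega(n^2)$ points $p$. The function $f$ determines the system up to a cyclic shift.*

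**Proof.** Constants in this lemma may depend on $\varepsilon$. A small rotation and shift of $\ell_i$ or $\ell_i'$ changes the value of $f$ at a chosen end of the row and nowhere else. Thus $T\subseteq S(f)$.

Let $a_i,b_i$ be the first and last points of the false row of side $i$, and let $\nu_i$ be the outer normal of this side. Define arcs $I'(z)$ using the convex hull of the true points of $T$. On side $i$, a true point of $T$ follows $a_i$ and a true point of $T$ precedes $b_i$. So both arcs $I'(a_i)$ and $I'(b_i)$ contain $\nu_i$, the first ends at $\nu_i+O(1/n)$, and the second begins at $\nu_i-O(1/n)$. By (ii), neither meets a fixed neighbourhood of any other $\nu_j$.

Hence the arcs $I'(a_i)$ are disjoint, the arcs $I'(b_i)$ are disjoint, and $I'(a_i)$ can meet $I'(b_j)$ only for $j=i-1,i$. Let $g\in\mathfrak T_k$ agree with $f$ on $T$. Each half-plane of $g$ then excludes exactly one $a_i$ and one $b_j$. The excluded pairs are either all of the form $\{a_i,b_i\}$ or all of the form $\{b_i,a_{i+1}\}$.

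*The first pairing forces $g=f$.* Write the $i$-th half-plane of $g$ as $\varphi\le0$, with $\varphi$ affine. Its normal is $\nu_i+O(1/n)$ and it separates the two rows, so within the square its boundary is at distance $O(1)$ from $\ell_i$. Let $r$ be the step from a true row point to the next false one, and $r'$ the step from a false row point to the next true one. Both steps occur on the side. Thus $\varphi$ increases along $r$ and decreases along $r'$.

Write the lattice points of $\ell_i'$ as $t_l=t_0+l(r+r')$. A lattice point $p$ strictly to the left of $\ell_i$ has the form $t_h+jr'$ with $j\ge0$. For $h\le l\le h+j$ we have
$$p=t_l+(h+j-l)r'-(l-h)r,$$
so $\varphi(p)\le\varphi(t_l)$. The projection of $p$ lies between the marks of $t_h$ and $t_{h+j}$. Consequently $\varphi(p)\le0$, unless $p$ projects to or beyond a mark outside $K$. Symmetrically, $\varphi>0$ at lattice points on or to the right of $\ell_i$, with the same exception.

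A grid point on which the $i$-th half-planes of $f$ and $g$ disagree is therefore within $O(1)$ of $\ell_i$ and projects to or beyond a mark outside $K$. By (ii), it lies at least $\varepsilon n-O(1)$ to the right of another line $\ell_j$. Both functions vanish there. Hence $g=f$.

*The second pairing.* It is impossible if $g$ is true at a point of $K$ strictly to the right of some line $b_ia_{i+1}$. Indeed, the segment joining this point to the true point of $T$ preceding $b_i$ would cross the chord $b_ia_{i+1}$ of $K$.

By (ii), the line $b_ia_{i+1}$ meets $\ell_i'$ within $O(1)$ of $b_i$ and meets $\ell_{i+1}'$ within $O(1)$ of $a_{i+1}$. If $x_i\le y_i$, the first or last mark of side $i$ comes from a true point. That point of $T$ rules out the second pairing, so $T$ is teaching.

If $x_i>y_i$ for all $i$, the true points of $T$ are interior to the polygon $a_1b_1\dots a_kb_k$. The half-planes $L(b_i,a_{i+1})$ then define a function that agrees with $f$ on $T$. It differs from $f$ at the true points to the right of $b_1a_2$, and by (ii) there are $\Omega(n^2)$ of these. Adding any one of them to $T$ rules out the second pairing. In both cases it follows that $S(f)=T$.

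Finally, suppose that a second generic system defines $f$. It has the same set $T$. Its half-planes must give the first pairing, so its lines are within $O(1)$ of the $\ell_i$ in the square. Thus $T$ splits into rows in the same way, and the rows determine the lines. ∎

We find the distribution of $(x_i,y_i)$ by counting pairs $(A,B)$ of row points of one side, with $A$ before $B$. The table lists the kinds of pairs, their number $\phi(x,y)$ on a side, and a weight $\Lambda(\phi)$. Here $(\cdot)_+$ denotes the positive part.

| Pairs $(A,B)$ | $\phi(x,y)$ | $\Lambda(\phi)$ |
|---|---|---|
| in a given row, $B-A=v$ | $x-1$ or $y-1$ | $1$ |
| in a given row, $B-A=2v$ | $(x-2)_+$ or $(y-2)_+$ | $1/4$ |
| in a given row, arbitrary | $\binom x2$ or $\binom y2$ | $\pi^2/6$ |
| in different rows, three steps apart | $x+y-3$ | $1$ |
| in different rows, at least five steps apart | $(x-2)(y-2)$ | $1$ |

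Let $c_k$ be $(6/\pi^2)^k$ times the volume of the set of $2k$-tuples in the unit square that form, in their given order, a counterclockwise convex polygon.

**Lemma 9.** *For any $\phi_1,\dots,\phi_k$ from the table, the sum over all $\varepsilon$-generic systems satisfies*
$$\sum\prod_{i}\phi_i(x_i,y_i)=\Big(c_k\prod_i\Lambda(\phi_i)+O(\sqrt\varepsilon)+o(1)\Big)n^{4k},$$
*where $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed.*

**Proof.** A pair of a given kind determines its line $\ell$. This is clear for the first three kinds. For the last two, $d=B-A$ equals $jv+r$, where $r$ is a step and $j=1$ or $j\ge2$, respectively. So $d$ is primitive, and $v$ is its longer or its shorter parent, respectively. The sign of $\det(v,d)$ tells which point lies on $\ell$.

Conversely, apart from $O(1)$ differences $d$, these rules assign a line to every pair of grid points whose difference is of the required type: primitive, twice a primitive vector, or arbitrary. These types have density $(6/\pi^2)\Lambda(\phi)$.

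Consider all tuples $(A_1,B_1,\dots,A_k,B_k)$ with the required differences. A given $v$ arises from $O(n/|v|)$ differences. Thus $|v|<\sqrt\varepsilon\,n$ for $O(\sqrt\varepsilon\,n^2)$ differences. Similarly, $O(\varepsilon n^2)$ vectors $v$ with $|v|\le 2n$ have a parent shorter than $2\varepsilon n$. Those with $|v|\ge\sqrt\varepsilon\,n$ account for $O(\sqrt\varepsilon\,n^2)$ differences. For all remaining differences, (i) holds.

Now fix one of the remaining differences $B_i-A_i$, and fix the other pairs. The marks relevant to (ii) are at $O(1/\sqrt\varepsilon)$ fixed displacements from $A_i$. Each violates (ii) for $O(\varepsilon n^2)$ positions of $A_i$. Hence (i) and (ii) hold for all but $O(\sqrt\varepsilon\,n^{4k})$ tuples.

For such a tuple, the line $A_iB_i$ stays within $O(1/\varepsilon)$ of $\ell_i$ in the square, and the marks of $A_i,B_i$ are not consecutive. By (ii), the marks of all $2k$ points lie in $K$ and (iii) holds if and only if $A_1B_1\dots A_kB_k$ is a counterclockwise convex polygon. Counting these polygons in the variables $A_i$ and $B_i-A_i$, with the densities above, gives the formula. ∎

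**Theorem 10.** *Fix $k\ge2$, let $f$ be uniformly distributed in $\mathfrak T_k$, and put $\kappa=\pi^2/3-13/4$. As $n\to\infty$, the following hold.*

1. $\displaystyle|\mathfrak T_k|\sim\frac{2}{((2k)!)^3}\binom{4k-2}{2k-1}^2\Big(\frac6{\pi^2}\Big)^kn^{4k}.$
2. *For each $m$, the probability $\Pr(\sigma(f)=m)$ tends to the coefficient of $X^m$ in*
$$\Big(\frac{X^3+X^4}2\Big)^k+(X-1)\Big(\frac{X^3}4+\kappa X^4\Big)^k.$$
3. *The probability that $S(f)$ is not teaching tends to $(\pi^2/3-3)^k$. The mean of $\sigma(f)$ tends to $7k/2+(\pi^2/3-3)^k$.*

**Proof.** For the possible pairs $(x,y)$ we have
$$\begin{aligned}
1&=(x-1)+(y-1)-(x+y-3),\\
\mathbf 1_{x=1}&=1-(x-1)+(x-2)_+,\\
\mathbf 1_{x>y}&=\tbinom x2+\tbinom y2-(x-2)(y-2)-(x+y-3)-(y-1),
\end{aligned}$$
and a symmetric formula for $\mathbf 1_{y=1}$. The right-hand side of the last identity equals $(x-y)(x-y+1)/2$. The three expressions have weights $1$, $1/4$ and $\pi^2/3-3$. By multilinearity, Lemma 9 applies to them.

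In particular, by Lemma 8, the $\varepsilon$-generic systems define $(c_k/k+O(\sqrt\varepsilon)+o(1))n^{4k}$ functions.

For a matching upper bound on $|\mathfrak T_k|$, Proposition 7 lets us consider only nondegenerate functions with a gap. Take the points $a_i$ of Subsection 3.1 and put $t_i=t^+(a_i)$. The vector $t_i-a_i$ is primitive, because $a_i\in D$. The pair $(a_i,t_i)$ determines $G_i^+$ on the grid, since its boundary is the line $a_it_i$ turned slightly about $t_i$. So $(a_1,t_1,\dots,a_k,t_k)$ determines $f$, as does each of its $k$ cyclic shifts by pairs.

All $2k$ points lie in every $H(\rho(a_i))$, and the normals $\rho(a_i)$ increase. Apart from the $O(n^{4k-1})$ tuples with three collinear points, the tuple is therefore a counterclockwise convex polygon. Hence $|\mathfrak T_k|\le(c_k/k+o(1))n^{4k}$.

It follows that $|\mathfrak T_k|\sim c_kn^{4k}/k$, and that generic systems define all but a proportion $O(\sqrt\varepsilon)+o(1)$ of the functions. By Valtr's theorem [6], $N$ uniform points in a square are in convex position with probability $\big(\binom{2N-2}{N-1}/N!\big)^2$. A fraction $1/(N-1)!$ of their orderings is counterclockwise. Taking $N=2k$ proves (1).

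Letting $n\to\infty$ and then $\varepsilon\to0$, the sides become independent with the following four types.

| Type | Points contributed to $T$ | Probability |
|---|---|---|
| $x=1,\ y=2$ | $3$ | $1/4$ |
| $x=2,\ y=1$ | $3$ | $1/4$ |
| $x>y\ge2$ | $4$ | $\kappa$ |
| $y\ge x\ge2$ | $4$ | $1/2-\kappa$ |

By Lemma 8, one extra point is needed exactly when all sides are of the second or third type. This proves (2) and the first part of (3).

It remains to check that large values do not affect the mean. The $O(n^4)$ functions whose polygon has zero area satisfy $\sigma(f)\le n^2$. The other functions with $\sigma(f)>4k+1$ satisfy $\sigma(f)=O(n)$, and they form a proportion $O(n^{-2})$ by Propositions 5 and 7. Both contributions tend to zero. ∎

Fixing a small $\varepsilon$ in this proof also shows that a positive proportion of all functions in $\mathfrak T_k$ have $\Omega(n^2)$ minimal teaching sets.

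### 3.4. Functions that need more than $4k+1$ points

In both constructions we use the fact that a convex polygon in the square has $O(1)$ edges of length $\Omega(n)$.

**Proposition 11.** *There are $\Omega(n^{4k-2})$ functions $f\in\mathfrak T_k$ with $\sigma(f)\ge4k+2$.*

**Proof.** Fix $k$ vectors in the open second quadrant with strictly increasing arguments and total length $1/4$. Choose primitive vectors $v_i$ such that $v_i/n$ lies in a small fixed neighbourhood of the $i$-th of them. Require consecutive marks in direction $v_i$ to be at least $3\delta|v_i|$ apart. As in Lemma 9, this excludes $O(\delta n^2)$ vectors. For a small fixed $\delta>0$, there remain $\Omega(n^2)$ choices of each $v_i$.

Take real points $\bar o_i$ with
$$\bar o_2=\bar o_1+3v_1,\qquad \bar o_{i+1}+\delta v_{i+1}=\bar o_i+(3-\delta)v_i\quad(2\le i<k).$$
Translate them so that $\bar o_1+\delta v_1$ lies on the horizontal axis and $\bar o_k+(3-\delta)v_k$ on the vertical axis. The lines $\bar o_i+\mathbb Rv_i$ then form a convex chain from the bottom side of the square to its left side.

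Choose lattice points $o_i$ within $\delta'n$ of $\bar o_i$, subject to $o_2=o_1+3v_1$, and put $z=o_2$. Here $\delta'>0$ is a sufficiently small constant. Altogether there are $\Omega(n^{2k}n^{2(k-1)})$ choices. Let $\ell_i'=o_i+\mathbb Rv_i$, and let $\ell_i$ be the next lattice line on its right.

In the part of the square weakly to the left of all $\ell_i'$, side $i$ runs from $o_i+\alpha v_i$ to $o_i+(3-\beta)v_i$ with $0<\alpha,\beta<2\delta$. The one exception is that sides $1$ and $2$ meet exactly at $z$. Let $f$ be true at the grid points of this region other than $z$. It is $k$-threshold in two ways: we may turn $\ell_1'$ slightly about $o_1+2v_1$, or turn $\ell_2'$ slightly about $o_2+v_2$. The point $z$ is essential.

For each $i$, take a representation in which $\ell_i'$ is not turned. Exactly five grid points of $\ell_i\cup\ell_i'$ satisfy the other inequalities, and their values in order are $0,1,0,1,0$. As in Lemma 8, the ends of both rows are essential. This gives $4k+1$ essential points in all.

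Let $a_i,b_i$ be the ends of the false rows. The half-planes $L(b_i,a_{i+1})$, with indices modulo $k$, define a function that agrees with $f$ at these $4k+1$ points. It is false at the origin, where $f$ is true. Hence $\sigma(f)\ge4k+2$.

The segments from $o_i+v_i$ to $o_i+2v_i$ are edges of $P(f)$ of length $\Omega(n)$. So each function arises from $O(1)$ choices. ∎

**Proposition 12.** *For every fixed $m$, there are $\Omega(n^{4k-4}\log n)$ functions $f\in\mathfrak T_k$ with at least $m$ essential points.*

**Proof.** Let $\tau=(1+\sqrt5)/2$ and consider the cone
$$X+Y/\tau\ge0,\qquad X-\tau Y\ge0.$$
The product of the two forms is $X^2-XY-Y^2$. It is at least $1$ at every nonzero lattice point of the cone, and it equals $1$ at the infinitely many points $(1,0),(2,1),(5,3),\dots$. Take $m$ of these points $z_1,\dots,z_m$. Let $\psi_l=1$, with $\psi_l$ linear, be the tangent to the hyperbola at $z_l$. The only lattice points of the cone with $\psi_l\le1$ are $0$ and $z_l$.

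These parts of the cone are bounded, and the $z_l$ are interior to the cone. So for a small fixed $\delta>0$ the same statement holds for every wedge
$$\alpha_1X+\beta_1Y+\gamma_1\ge0,\qquad\alpha_2X-\beta_2Y+\gamma_2\ge0\tag{2}$$
with $0\le\gamma_1,\gamma_2\le\delta$ and with $(\alpha_1,\beta_1)$, $(\alpha_2,\beta_2)$ within $\delta$ of $(1,1/\tau)$, $(1,\tau)$, respectively.

We place such wedges against the left side of the square at $\Omega(\log n)$ scales. Let $r$ be a power of $2$ with $n^{1/4}\le r\le n^{1/2}$, and put $R=n/(100r)$. Make the following choices.

* Choose a coprime pair $(p_1,q_1)$ within $\delta r$ of $r(1,1/\tau)$. Complete it to vectors $p=(p_1,p_2)$ and $q=(q_1,q_2)$ with $\det(p,q)=1$ and $0\le p_2<p_1$.
* Choose a grid point $w=(w_1,w_2)$ with $\delta r/2\le w_1\le\delta r$ and $n/4\le w_2\le n/2$.
* Choose a coprime pair $(j,i)$ within $\delta R$ of $R(1,\tau)$, and an integer $c$ with $1\le c\le\delta R$.

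For each $r$ there are $\Omega(r^2\cdot rn\cdot R^3)=\Omega(n^4)$ choices. Write points as $(\xi,\eta)=w+Xp+Yq$. After division by $r$ and $R$, the inequalities $\xi\ge0$ and $jX-iY+c\ge0$ have the form (2).

The second inequality describes the half-plane below a lattice line $\ell$ with primitive direction $v=ip+jq$. The slope of $v$ lies in $[0,1]$, its first coordinate is less than $n/40$, and $\ell$ passes above $w$ at distance less than $1$. Thus the grid points of $\ell$ with $\xi\le n/3$ span a segment of length at least $n/4$.

If $k\ge3$, fix $k-2$ lines that cut off the corner $(1,0)$ of the unit square within distance $1/10$ of that corner, each contributing a side to the remaining polygon. Near the $n$-fold dilate of each, choose a lattice line whose primitive direction is shorter than a small fixed multiple of $n$. There are $\Omega(n^4)$ choices for each line, from $\Omega(n^2)$ directions with $\Omega(n^2)$ offsets each.

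Let $f'\in\mathfrak T_{k-1}$ be defined by these lines and $\ell$. Obtain $f$ from $f'$ by making $w$ false. The points with coordinates $(X,Y)=z_l$ lie in the wedge within $O(\sqrt n)$ of $w$, so they are true grid points. Adding the inequality $\psi_1>0$ to those of $f'$ gives $f$. Adding $\psi_l>1$ instead gives the function that differs from $f$ only at $z_l$. Hence $f\in\mathfrak T_k$ has at least $m$ essential points.

It remains to recover the choices from $f$. Each of the $k-1$ lines carries an edge of $P(f)$ of length $\Omega(n)$, so the lines have $O(1)$ possibilities. They determine $f'$ and hence $w$, and $w_1$ leaves at most two values of $r$. Two admissible bases $(p,q)$ for the same $r$ and $v$ express the linear forms $\xi/r$ and $\det(\cdot,v)/R$ by matrices within $O(\delta)$ of one fixed invertible matrix. Their integer transition matrix is therefore within $O(\delta)$ of the identity, and so equals it. Thus each function arises $O(1)$ times. Summing over $r$ completes the proof. ∎

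**Theorem 13.** *For fixed integers $k\ge2$ and $m$, as $n\to\infty$,*
$$|\{f\in\mathfrak T_k:\sigma(f)\ge m\}|=\begin{cases}\Theta(n^{4k}),&m\le4k+1,\\ \Theta(n^{4k-2}),&m=4k+2,\\ \Theta(n^{4k-4}\log n),&m\ge4k+3.\end{cases}$$

**Proof.** The first case follows from Theorem 10, since $\Pr(\sigma(f)=4k+1)\to\kappa^k>0$. In the other two cases, the upper bounds follow from Propositions 5 and 7 and the count of degenerate functions. The lower bounds are Propositions 11 and 12. ∎

## 4. Open problems

We found the order of $\Pr(\sigma(f)\ge m)$ for every fixed $k\ge2$ and $m$. It remains to decide whether $n^2\Pr(\sigma(f)\ge4k+2)$ converges, and whether $(n^4/\log n)\Pr(\sigma(f)\ge m)$ converges for $m\ge4k+3$.

Our lower bound for $m\ge4k+3$ is not uniform in $m$. The order of this probability when $m$ grows with $n$ is not determined here.
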